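# On the energy-preserving normalization of the generalized S-transform

Claude

*Autonomous unpublished manuscript*

**Abstract**: The generalized S-transform uses a Gaussian window of duration $K(f)/|f|$, where $K(f)$ is selected by the analyst. Its squared modulus is used to estimate the evolutionary power spectral density (EPSD) function and is interpreted as a distribution of energy. We ask for which $K$ a nonnegative weight, depending on frequency only, makes this distribution integrate exactly to the energy of every signal.

We answer the question for all even $K$ whose window duration does not increase with $|f|$. A weight exists if and only if $K$ is continuous and $\int_1^\infty (1+K(f))e^{-4\pi^2K(f)^2}df/f<\infty$. The weight is then unique and is given by a Brownian first-passage distribution. The critical growth is $K(f)=\sqrt{\ln\ln f}/(2\pi)$, as in the law of the iterated logarithm, so every bounded $K$ in this class is excluded. For $K(f)$ proportional to $\sqrt{|f|}$, we obtain the weight in closed form. We also construct an exact weight for generalized Morse wavelets whose order is a continuous, nonincreasing function of frequency, bounded away from zero and infinity.

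## 1.0 Introduction

Seismic ground motions and thunderstorm winds are often modelled as evolutionary processes (Priestley 1965). The integral of the EPSD function over time and frequency equals the expected energy of the record. A time-frequency estimate should reproduce this total, since records simulated from the estimate inherit any error in it.

Hong (2022) derived EPSD estimates and their residuals for the short-time Fourier transform (STFT), the S-transform (ST) of Stockwell et al. (1996), and the continuous wavelet transform. Each estimate was related to an energy-preserving power distribution through a scaling factor. To reduce the residual, Hong suggested replacing the constant window parameter $\kappa$ of ST by a function $K(f)$ that is larger at low frequencies than at high frequencies. The scaling factor was then obtained by substituting $K(f)$ into the formula for constant $\kappa$. This raises a prior question: for a given $K$, does any energy-preserving factor exist?

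Several related results are available. For a constant window parameter, the standard resolution of the identity for ST requires an admissibility condition (Du et al. 2007; Battisti and Riba 2016), which the Gaussian window violates. Windows whose duration follows a power law lead to the $\alpha$-modulation transform. Its total power is known to be comparable to the signal energy up to constants (Dahlke et al. 2008; Speckbacher et al. 2017). Exact equality can be obtained by prefiltering the signal or by warping the frequency axis (Holighaus et al. 2019), but both operations change the shape of the windows. Obtaining equality through weights alone is the problem of scalable frames (Kutyniok et al. 2013). To our knowledge, it has not been studied for Gaussian windows of variable duration.

In the present study, we solve this problem for all even $K$ such that $K(f)/|f|$ is nonincreasing in $|f|$. The idea is to regard the frequency of the signal as the unknown drift of a Brownian motion, and the window law as a rule for stopping its observation. Wald's likelihood ratio identity (Siegmund 1985) then produces the weight. Most of the work concerns the converse, namely that no other weight can succeed when this construction fails.

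The probabilistic tools are classical. The integral in our criterion comes from the Kolmogorov–Petrowsky–Erdős test (Petrowsky 1935; Erdős 1942), whose connection with sequential analysis is described in Lerche (1986). Our equation for the weight is related to the Fredholm equations of first-passage theory (Jaimungal et al. 2009), and its uniqueness to the completeness of sequential plans (Lehmann and Stein 1950). Christensen et al. (2023) gave a uniqueness theorem for continuous solutions and a one-sided $C^1$ boundary that starts above the process. In that setting a solution is known in advance. Here the boundary is two-sided, may be discontinuous, and may start at the initial point of the process, and solvability is the main issue.

In the following, we first reduce the question to an integral equation. We then prove the criterion, derive properties of the weight, and treat the generalized Morse wavelet (GMW). Examples conclude the study.

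## 2.0 Background on the normalization of ST

Let $K$ be a positive even function of $f\ne0$. For $x\in L^2(\mathbb R)$, the generalized ST is

$$x_S(f,\tau)=\int x(t)\,w(f,\tau-t)e^{-i2\pi ft}dt,\qquad w(f,\tau)=\frac{|f|}{\sqrt{2\pi}K(f)}e^{-f^2\tau^2/(2K(f)^2)}. \tag{1}$$

Define

$$v(f)=\frac{f^2}{8\pi^2K(f)^2},\qquad p_v(y)=\frac{e^{-y^2/(2v)}}{\sqrt{2\pi v}},\qquad S_x(f,\tau)=\frac{|x_S(f,\tau)|^2}{\sqrt{2\pi v(f)}}. \tag{2}$$

The expectation of $S_x$ is the EPSD estimate in Eq. (38) of Hong (2022), which is exact for white noise. Writing $\hat x(\eta)=\int x(t)e^{-i2\pi\eta t}dt$, Plancherel's theorem gives

$$\int S_x(f,\tau)\,d\tau=\int|\hat x(\eta)|^2\,p_{v(f)}(\eta-f)\,d\eta. \tag{3}$$

We call a nonnegative Borel measure $\mu$ on $\mathbb R\setminus\{0\}$ a *normalization* if

$$\iint S_x(f,\tau)\,d\tau\,\mu(df)=\int|x(t)|^2dt\quad\text{for all }x\in L^2(\mathbb R). \tag{4}$$

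Allowing measures covers both weight functions and discrete sets of analysis frequencies. Taking $x$ Gaussian shows that a normalization is $\sigma$-finite. By Eq. (3), Eq. (4) is therefore equivalent to

$$G(\eta):=\int p_{v(f)}(\eta-f)\,\mu(df)=1\quad\text{for almost every }\eta. \tag{5}$$

If Eq. (4) holds for real signals, then the symmetrization of $\mu$ satisfies Eq. (5). Thus, the existence question is the same for real and complex signals.

When a normalization exists, polarization of Eq. (4) gives the inversion formula

$$x(t)=\iint x_S(f,\tau)\,w(f,\tau-t)e^{i2\pi ft}\,d\tau\,\frac{\mu(df)}{\sqrt{2\pi v(f)}} \tag{6}$$

in the weak sense. Also, for any evolutionary process with an integrable EPSD function, the weighted estimate has the same expected total as the EPSD function.

The weight in Table 1 of Hong (2022) corresponds to $\mu(df)=df/(\sqrt{4\pi}K(f)D_{K(f)})$, where

$$D_\kappa=\int e^{-(2\pi\kappa(\zeta-1))^2}\frac{d\zeta}{|\zeta|}. \tag{7}$$

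This integral diverges at $\zeta=0$, which is the failure of admissibility mentioned above. If it is restricted to $|\zeta|>\varepsilon$, it grows as $2e^{-4\pi^2\kappa^2}\ln(1/\varepsilon)$. The coefficient is about $1.4\times10^{-17}$ for $\kappa=1$, where the divergence is numerically invisible, but about $0.41$ for $\kappa=0.2$.

## 3.0 Influence of the window on the existence of a normalization

### 3.1 The criterion and its probabilistic form

**Theorem 1.** *Let $K$ be positive and even, with $K(f)/f$ nonincreasing on $(0,\infty)$. A normalization exists if and only if $K$ is continuous on $(0,\infty)$ and*

$$I:=\int_1^\infty\bigl(1+K(f)\bigr)e^{-4\pi^2K(f)^2}\frac{df}{f}<\infty. \tag{8}$$

*The normalization is then unique and is given by Eq. (12).*

The assumption says that $v$ is nondecreasing in $|f|$. We set $v(0)=v(0+)$ and $v(\infty)=\sup v$, and define

$$g(s)=\sup\{f\ge0:\ v(f)\le s\},\qquad \sup\emptyset=0.$$

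Throughout, $B$ is a standard Brownian motion and $C$ is a constant that may change from line to line. We write $Q(a)=P(B_1>a)$, which is comparable to $a^{-1}e^{-a^2/2}$ for $a\ge1$.

The next lemma is a form of the Kolmogorov–Petrowsky–Erdős test. The usual statement would require $K$ itself to be monotone, so we include a proof along the standard lines.

**Lemma 1.** *Suppose in addition that $v$ is continuous. If $I<\infty$, then almost surely $v(B_s)<s$ for all large $s$. If $I=\infty$, then with positive probability $v(B_s)>s$ for an unbounded set of $s$.*

*Proof.* Let $\phi(f)=f/\sqrt{v(f)}=\sqrt8\,\pi K(f)$ for $f>0$. If $v$ is bounded, then $I<\infty$ and the conclusion is immediate.

Next suppose that $\phi(f_j)\le M$ for some sequence $f_j\to\infty$. Then $\phi\le2M$ on $[f_j,2f_j]$, so $I=\infty$. For $s_j=v(f_j)/2\to\infty$, we have
$$P(v(B_{s_j})>s_j)\ge P(B_{s_j}>f_j)\ge Q(\sqrt2M).$$
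Infinitely many of these events therefore occur with positive probability.

We may now assume that $v\to\infty$ and $\phi\to\infty$, and work on a half-line where $\phi\ge2$. We have $d\ln v=2\,d\ln f-2\,d\ln\phi$, and the indefinite integral $\int\phi e^{-\phi^2/2}d\ln\phi=\int e^{-\phi^2/2}d\phi$ is bounded. Hence the integrals of $\phi e^{-\phi^2/2}$ against $d\ln f$ and against $d\ln v$ both converge or both diverge, according as $I$ does.

*Convergent case.* Define $f_j\uparrow\infty$ by $f_{j+1}v_{j+1}=f_jv_j\exp(\phi_j^{-2})$, where $v_j=v(f_j)$ and $\phi_j=\phi(f_j)$. On $[f_j,f_{j+1}]$, each of $\ln f$ and $\ln v$ increases by at most $\phi_j^{-2}$, so $|\phi^2-\phi_j^2|\le C$. The integral of $\phi e^{-\phi^2/2}d\ln(fv)$ over this interval is thus comparable to $Q(\phi_j)$, and $\sum Q(\phi_j)<\infty$. By reflection,

$$P\Bigl(\max_{s\le v_{j+1}}|B_s|\ge f_j\Bigr)\le4Q\bigl(f_j/\sqrt{v_{j+1}}\bigr)\le CQ(\phi_j).$$

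The Borel–Cantelli lemma gives $v(B_s)\le v_j<s$ for $v_j<s\le v_{j+1}$ and all large $j$.

*Divergent case.* Put $Y_r=e^{-r/2}B_{e^r}$ and $a(r)=e^{-r/2}g(e^r)=\phi(g(e^r))$. The event $Y_r>a(r)$ implies $v(B_s)>s$ at $s=e^r$. Let

$$Z_R=\int_{r_0}^R a(r)^2\,\mathbf 1\{Y_r>a(r)\}\,dr.$$

The substitution $r=\ln v(f)$ shows that $EZ_R\to\infty$. To bound $EZ_R^2$, it suffices by symmetry to consider pairs $r,r'$ with $a=a(r)\le b=a(r')$. Let $\rho=e^{-|r-r'|/2}$ and $q=P(Y_r>a,\ Y_{r'}>b)$.

If $\rho b^2\le1$, the joint density of $(Y_r,Y_{r'})$ is at most $C\exp(-(y^2+z^2)/(2+2\rho))$. This gives $q\le CQ(a)Q(b)$, so these pairs contribute at most $C(EZ_R)^2$.

If $\rho b^2>1$, put $c=(a+b)/2$. Then $q\le P(Y_r+Y_{r'}>2c)=Q(c\sqrt{2/(1+\rho)})$. Since $Q(z)e^{z^2/2}$ is decreasing,

$$b^2q\le4c^2Q(a)\exp\Bigl(-\frac{c^2-a^2}{2}-\frac{c^2(1-\rho)}{4}\Bigr). \tag{9}$$

For $|r-r'|\le1$, this is at most $4Q(a)a^2e^{-a^2|r-r'|/16}$. For $|r-r'|>1$, it is at most $CQ(a)b^{-2}\le CQ(a)\rho$. Each bound integrates in $r'$ to at most $CQ(a)$.

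Consequently, $EZ_R^2\le C(EZ_R)^2+C\,EZ_R$. By the Paley–Zygmund inequality, $Z_\infty=\infty$ with positive probability. Since $a(r)$ is locally bounded, the conclusion follows. ∎

### 3.2 Construction of the normalization

Assume that $v$ is continuous and $I<\infty$. Under $P_\eta$, let $X_t$ be a Brownian motion with drift $\eta$, started at zero. Define

$$F_t=X_t/t,\qquad T=\inf\{t>0:\ t\,v(F_t)\ge1\}. \tag{10}$$

Here $F_t$ is the usual estimate of $\eta$ and has variance $1/t$. Observation stops when this variance falls to the squared bandwidth $v$ of the window at the estimated frequency.

Under $P_0$, the process $s\mapsto F_{1/s}$ is a standard Brownian motion by time inversion. Lemma 1 gives $T>0$ almost surely. The same holds under $P_\eta$, because the laws are equivalent on bounded time intervals. For $\eta\ne0$, we have $v(F_t)\to v(\eta)>0$, so $P_\eta(T<\infty)=1$.

On $\{T<\infty\}$, continuity gives $T=1/v(F_T)$ and $X_T=F_T/v(F_T)$. In particular, $F_T$ has no atoms, since each of its values prescribes the value of $X$ at a fixed time. Wald's identity states that $dP_\eta/dP_0=\exp(\eta X_T-\eta^2T/2)$ on events in $\{T<\infty\}$ that are determined at time $T$. Therefore, for $\eta\ne0$,

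$$1=E_0\bigl[e^{\eta X_T-\eta^2T/2};\,T<\infty\bigr]=E_0\Bigl[\frac{p_{v(F_T)}(\eta-F_T)}{p_{v(F_T)}(F_T)};\,T<\infty\Bigr]. \tag{11}$$

This is Eq. (5) with

$$\mu(df)=\frac{P_0(T<\infty,\ F_T\in df)}{p_{v(f)}(f)}, \tag{12}$$

which proves sufficiency in Theorem 1.

Monotonicity entered only through the conclusion $T>0$. Thus, Eq. (12) also gives a normalization for every bounded continuous $v$ on $\mathbb R$ that is positive for $f\neq0$, whether monotone or not.

### 3.3 Necessity and uniqueness

Now let $\mu$ be any normalization. We retain the monotonicity of $v$ but do not assume continuity. By Fatou's lemma, $G(\eta)\le1$ for every $\eta$. Integrating $G$ over bounded intervals shows that $\mu$ is finite on bounded sets. For $s>0$, define

$$U(y,s)=\int_{v(f)>s}p_{v(f)-s}(y-f)\,\mu(df),\qquad h_s(y)=1-U(y,s). \tag{13}$$

The semigroup property of the Gaussian kernel gives

$$\bigl(p_s*U(\cdot,s)\bigr)(\eta)=\int_{v(f)>s}p_{v(f)}(\eta-f)\,\mu(df)\le1. \tag{14}$$

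In particular, the integrals of $|h_s|$ over intervals of unit length are bounded.

The following lemma is a backward uniqueness statement for the heat equation outside an interval (compare Escauriaza et al. 2003). We give a direct proof.

**Lemma 2.** *Let $0<s<v(\infty)$. Then $h_s=0$ almost everywhere on $\{v>s\}$, and*

$$\int h_s(y)e^{-i\xi y}dy=H(\xi):=\int_{v(f)\le s}e^{(s-v(f))\xi^2/2-i\xi f}\mu(df). \tag{15}$$

*Proof.* Write $g=g(s)<\infty$. By Eqs. (5) and (14), almost everywhere,
$$p_s*h_s=\int_{v\le s}p_{v(f)}(\cdot-f)\,\mu(df).$$
Taking Fourier transforms proves Eq. (15) in the sense of distributions. The function $H$ is entire and satisfies

$$|H(\xi)|\le C\exp\bigl(\tfrac s2\max(\operatorname{Re}\xi^2,0)+g|\operatorname{Im}\xi|\bigr).$$

Choose a nonzero $\chi\in C_c^\infty(-1,1)$ and set $\theta(y)=\int\chi(a)e^{iay}da$. Then $h_s\theta$ is integrable, and its Fourier transform is the entire function $J=H*\chi$. This function has the following bounds:

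- $J$ is bounded on the real axis, and $|J(\xi)|\le Ce^{C|\xi|^2}$ everywhere.
- If $|\operatorname{Re}\xi|\le|\operatorname{Im}\xi|$, then $|J(\xi)|\le Ce^{C|\xi|}$, because $\operatorname{Re}(\xi-a)^2\le2|\xi|+1$ for $|a|\le1$.
- On the imaginary axis, $|J(\xi)|\le Ce^{g|\xi|}$, because there $\operatorname{Re}(\xi-a)^2\le1$.

The four sectors between the real axis and the diagonals have opening $\pi/4$, so the Phragmén–Lindelöf theorem applies in them to functions of order less than four. Applied to $J(\xi)e^{\mp C\xi}$, it shows that $J$ is of exponential type. A second application, to $J(\xi)e^{\pm ig\xi}$ in the four quadrants, gives $|J(\xi)|\le Ce^{g|\operatorname{Im}\xi|}$.

By the Paley–Wiener–Schwartz theorem, $h_s\theta$ vanishes almost everywhere outside $[-g,g]$. The zeros of $\theta$ are isolated, so the same holds for $h_s$. Hence $h_s$ is integrable and Eq. (15) holds pointwise. ∎

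**Lemma 3.** *For every $y$ and every $s>0$,*

$$h_s(y)=P\bigl(v(y+B_r)\le s+r\ \text{ for all rational }r>0\bigr). \tag{16}$$

*Proof.* Let $\Lambda_n$ be finite sets increasing to the positive rationals. Let $R_n$ be the first $r\in\Lambda_n$ with $v(y+B_r)>s+r$, and set $R_n=\infty$ if there is none. Since $B_r$ has a density, Lemma 2 gives $U(y+B_r,s+r)=1$ almost surely on $\{R_n=r\}$. By Tonelli's theorem,

$$
\begin{aligned}
P(R_n<\infty)&=\sum_{r\in\Lambda_n}E\bigl[U(y+B_r,s+r);\,R_n=r\bigr]\\
&=\int_{v(f)>s}\ \sum_{r\in\Lambda_n,\ r<v(f)-s}E\bigl[p_{v(f)-s-r}(y+B_r-f);\,R_n=r\bigr]\,\mu(df)\\
&=\int_{v(f)>s}p_{v(f)-s}(y-f)\,q_n(f)\,\mu(df).
\end{aligned}\tag{17}
$$

Here $q_n(f)$ is the probability that a Brownian bridge $Z$ from $y$ to $f$, of duration $L=v(f)-s$, satisfies $v(Z_r)>s+r$ for some $r\in\Lambda_n$ with $r<L$.

Viewed backwards from its endpoint, the bridge immediately visits both sides of $f$. Almost surely, then, $|Z_r|>|f|$ for some rational $r\in(0,L)$. At that time, $v(Z_r)\ge v(f)>s+r$. Hence $q_n(f)\uparrow1$, and the right-hand side of Eq. (17) increases to $U(y,s)$. This proves Eq. (16). ∎

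We can now complete the proof of Theorem 1. By Eqs. (14) and (16) and the Markov property,

$$P\bigl(v(B_{s+r})>s+r\text{ for some rational }r>0\bigr)=\int_{v(f)>s}p_{v(f)}(f)\,\mu(df)\longrightarrow0 \tag{18}$$

as $s\to\infty$, where the limit follows from $G(0)\le1$.

*Continuity is necessary.* We first show that $h_s(y)>0$ for $|y|<g(s)$. By Eq. (18), there is an integer $n$ such that $h_{s+n}$ is positive on a set of positive measure. Anderson's (1955) inequality states that the centered Gaussian measure of a symmetric convex set does not increase as the set is translated away from the origin along a line. Applying it to finitely many of the constraints in Eq. (16) and passing to the limit shows that $h_{s+n}$ is nonincreasing in $|y|$. It is therefore positive near zero, and

$$h_s(y)\ge E\Bigl[h_{s+n}(y+B_n);\ \max_{r\le n}|y+B_r|<g(s)\Bigr]>0.$$

Suppose that $v$ jumps at $f_0>0$. Choose $s<s'$ in $(v(f_0-),v(f_0+))$ such that $v$ takes no value in $[s,s']$. Then $g(s)=f_0$, and Eq. (13) gives $h_s=p_{s'-s}*h_{s'}$. Thus $h_s$ is real analytic. It vanishes for $|y|>f_0$ by Lemma 2, so it vanishes identically. This contradicts its positivity on $(-f_0,f_0)$.

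*Convergence of the integral is necessary.* Since $v$ is continuous, the restriction to rational $r$ in Eq. (18) can be dropped. Lemma 1 then excludes $I=\infty$.

*Uniqueness.* By Eq. (16), $h_s$ is the same for any two normalizations. Let $\nu$ be their difference. Eq. (15) gives

$$\int_{v(f)\le s}e^{-v(f)\xi^2/2-i\xi f}\nu(df)=0\qquad(0<s<v(\infty),\ \xi\in\mathbb R).$$

For fixed $\xi$, the image under $v$ of the measure $e^{-v\xi^2/2-i\xi f}\nu(df)$ therefore vanishes on each interval $(0,s]$. Integrating $e^{v\xi^2/2}$ against it gives $\int_{v\le s}e^{-i\xi f}\nu(df)=0$. Hence $\nu=0$ on $\{v<v(\infty)\}$.

If the set $\{v=v(\infty)\}$ is nonempty, the remaining part of $\nu$ is tempered, since $G\le1$, and satisfies $p_{v(\infty)}*\nu=0$. Taking Fourier transforms gives $\nu=0$. This completes the proof of Theorem 1. ∎

### 3.4 Properties of the normalization

**Proposition 1.** *Suppose that $K$ satisfies the assumption and both conditions of Theorem 1.*

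*(a) The measure $\mu$ has no atoms. It has a density on every open interval of positive frequencies on which $v$ is $C^1$ with $v'>0$.*

*(b) The restriction of $\mu$ to $\{v>s\}$ depends only on the function $\max(v,s)$.*

*(c) If $g>0$ and $v(f)>v(g)$ for all $f>g$, then*

$$0<2g-\mu([-g,g])\le b:=\sup_{f>g}\frac{v(f)-v(g)}{f-g}. \tag{19}$$

*Proof.* (a) The absence of atoms was shown in Section 3.2. Let $[t_1,t_2]$ be the image under $1/v$ of a compact subinterval of the given interval. If $t_1<T<t_2$, then $T$ is the first time after $t_1$ at which $X$ meets one of the $C^1$ curves $\pm t\,g(1/t)$. A Cameron–Martin shift makes either curve constant, so each hitting time has an absolutely continuous law on $(t_1,t_2)$. The claim follows from $|F_T|=g(1/T)$.

(b) The event $v(F_T)>s$ is the event $T<1/s$. Before time $1/s$, the rule in Eq. (10) is unchanged if $v$ is replaced by $\max(v,s)$.

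(c) Put $s=v(g)$, so that $g(s)=g$. Eq. (15) at $\xi=0$ gives

$$2g-\mu([-g,g])=\int_{-g}^gU(y,s)\,dy, \tag{20}$$

and the integrand is positive by Eq. (16). If $b<\infty$, then $v(y+B_r)>s+r$ implies $|y+B_r|>g+r/b$. The crossing formula for a straight line gives
$$U(y,s)\le e^{-2(g-y)/b}+e^{-2(g+y)/b},$$
whose integral over $[-g,g]$ is at most $b$. ∎

For this class of windows, part (a) shows that no countable set of analysis frequencies preserves energy exactly. Part (b) shows that the weight at a frequency is unaffected by changes to the longer windows at lower frequencies. Part (c) shows that $\mu(df)=df$ only when $v$ is constant. Thus, STFT is the only member of the class for which the same scaling is both exact for white noise and energy-preserving. Eq. (19) bounds the cumulative discrepancy between the two scalings.

### 3.5 Normalization based on GMW

Theorem 1 excludes every nonincreasing $K$. We show that the analogous design is possible with GMW (Lilly and Olhede 2012). Fix $\gamma>0$, and let the order $\beta$ depend on the peak frequency $f>0$:

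$$\hat\psi_f(\eta)=c(f)\,\eta^{\beta(f)}\exp\Bigl(-\frac{\beta(f)}{\gamma}\Bigl(\frac\eta f\Bigr)^\gamma\Bigr),\quad\eta>0. \tag{21}$$

The constant $c(f)$ gives unit energy. Matching the curvature of $\ln\hat\psi_f$ at its peak shows that $\sqrt{\beta(f)\gamma}/(2\pi)$ plays the role of $K(f)$. Put $x_W(f,\tau)=\int_0^\infty\hat x(\eta)\hat\psi_f(\eta)e^{i2\pi\eta\tau}d\eta$.

**Theorem 2.** *If $\beta$ is continuous, nonincreasing, and bounded away from zero and infinity, there is a nonnegative measure $\mu$ on $(0,\infty)$ such that*

$$\iint|x_W(f,\tau)|^2d\tau\,\mu(df)=\int_0^\infty|\hat x(\eta)|^2d\eta\quad\text{for all }x\in L^2(\mathbb R). \tag{22}$$

*Proof.* Under $P_\eta$, let $X$ now be a gamma process, with $X_t$ of shape $t$ and rate $z=\eta^\gamma$. Its likelihood ratio with respect to $P_1$ up to time $t$ is $z^te^{-(z-1)X_t}$. Define

$$\lambda(f)=2\beta(f)/\gamma,\qquad F_t=(t/X_t)^{1/\gamma},\qquad T=\inf\{t>0:\ t\ge\lambda(F_t)\}.$$

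Then $0<\inf\lambda\le T\le\sup\lambda<\infty$. The jumps of $X$ are upward and $\lambda$ is nonincreasing, so the right-continuous process $t-\lambda(F_t)$ has no upward jumps. It therefore equals zero at $T$, which gives $T=\lambda(F_T)$ and $X_T=\lambda(F_T)F_T^{-\gamma}$. Optional stopping yields

$$1=E_1\bigl[z^Te^{-(z-1)X_T}\bigr]=E_1\bigl[\hat\psi_{F_T}(\eta)^2/\hat\psi_{F_T}(1)^2\bigr].$$

Hence the measure

$$\mu(df)=P_1(F_T\in df)/\hat\psi_f(1)^2 \tag{23}$$

satisfies $\int\hat\psi_f(\eta)^2\mu(df)=1$ for every $\eta>0$. Plancherel's theorem gives Eq. (22). ∎

For constant $\beta$, the time $T=\lambda$ is deterministic, and Eq. (23) becomes
$$\mu(df)=\frac{\Gamma(\lambda+1/\gamma)}{\lambda^{1/\gamma}\Gamma(\lambda)}\,df.$$
This is the reciprocal of the scaling factor in Eq. (58) of Hong (2022).

## 4.0 Examples illustrating the normalization

### 4.1 Windows near the threshold

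Consider first the power law $K(f)=\kappa|f|^{1-\alpha}$ with $\alpha\ge0$, a family used in Sejdić et al. (2008). By Theorem 1, a normalization exists exactly when $\alpha<1$. The ordinary ST is the case $\alpha=1$.

The transition occurs on a much finer scale. Let $K$ be continuous and satisfy the assumption of Theorem 1. If $K(f)=c\sqrt{\ln\ln f}$ for large $f$, a normalization exists exactly when $c>1/(2\pi)$. If instead

$$4\pi^2K(f)^2=\ln\ln f+c\ln\ln\ln f \tag{24}$$

for large $f$, it exists exactly when $c>3/2$. Both statements follow from Eq. (8) by substituting $u=\ln\ln f$.

### 4.2 A normalization in closed form

Let $v(f)=v_0+b|f|$, with $v_0\ge0$ and $b>0$. The case $v_0=0$ corresponds to $K(f)\propto\sqrt{|f|}$. The normalization is $\mu(df)=m(f)\,df$, where

$$m(f)=\prod_{n=1}^\infty\bigl(1-e^{-4n|f|/b}\bigr)^3=\sum_{n=0}^\infty(-1)^n(2n+1)e^{-2n(n+1)|f|/b}. \tag{25}$$

The second equality is Jacobi's identity, and the product shows that $0<m<1$ for $f\ne0$.

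To verify Eq. (25), first take $v_0=0$ and rescale frequency so that $b=1$. The Laplace transform of the Gaussian kernel gives

$$\int_0^\infty e^{-2n(n+1)f}p_f(\eta-f)\,df=\frac{e^{\eta-(2n+1)|\eta|}}{2n+1}.$$

For $\eta\ne0$, termwise integration is justified by absolute convergence. Adding the negative frequencies,

$$G(\eta)=2\cosh\eta\sum_{n=0}^\infty(-1)^ne^{-(2n+1)|\eta|}=1. \tag{26}$$

Convolution with $p_{v_0}$ gives the case $v_0>0$.

For $v_0=0$, the term $n=0$ shows that the unweighted estimate multiplies the energy at frequency $\eta$ by $1+e^{-2|\eta|/b}$. Energy near zero frequency is thus counted almost twice. Integrating this excess gives $\int(1-m)\,df=b$, so the upper bound in Eq. (19) is attained in the limit $g\to\infty$.

### 4.3 The ordinary ST on a finite band

The obstruction for constant $\kappa$ comes from arbitrarily high analysis frequencies. It disappears if the window duration is held fixed above some frequency $f_N$, so that

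$$v(f)=\min(f^2,f_N^2)/\phi^2,\qquad\phi^2=8\pi^2\kappa^2.$$

The ST coefficients for $|f|\le f_N$ are unchanged, and Theorem 1 gives a unique normalization. For $0<g<f_N$, it satisfies

$$0<1-\frac{\mu([-g,g])}{2g}\le\frac{3}{16\pi^2\kappa^2}\Bigl(1+\frac{2f_N}{g}e^{-4\pi^2\kappa^2/3}\Bigr). \tag{27}$$

To see this, write the chord of $f^2/\phi^2$ over $[2^kg,2^{k+1}g]$ as $v(g)+b_k(f-g_k)$. Then

$$b_k=\frac{3\cdot2^kg}{\phi^2},\qquad\frac{2(g_k-g)}{b_k}=\frac{2\phi^2}{9}(1-2^{-k})(2-2^{-k}).$$

The second quantity is zero for $k=0$ and at least $\phi^2/6$ for $k\ge1$. The inequality $v(y+B_r)>v(g)+r$ implies $|y+B_r|>g_k+r/b_k$ for some $k\ge0$ with $2^kg<f_N$. As in Proposition 1(c), Eq. (20) is therefore at most the sum of $b_ke^{-2(g_k-g)/b_k}$ over these $k$. This gives Eq. (27).

For $\kappa=1$ and $g\ge10^{-4}f_N$, the bound is below $2\%$. Over such bands, the average of the exact weight is therefore within $2\%$ of the scaling used for estimating the EPSD function. The cases considered are collected in Table 1.

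Table 1. Existence of an energy-preserving normalization. The ST rows assume that $K$ is even and that the window duration is nonincreasing in $|f|$.

| Transform | Window law | Normalization |
|---|---|---|
| STFT | Constant duration | $\mu(df)=df$ |
| ST | $K$ bounded, or $K$ with a jump | None |
| ST | $K$ continuous and equal to $c\sqrt{\ln\ln f}$ for large $f$ | Exists if and only if $c>1/(2\pi)$ |
| ST | $K\propto\sqrt{\lvert f\rvert}$ | Eq. (25) |
| ST | $K=\kappa$ up to $f_N$, duration fixed thereafter | Eqs. (12) and (27) |
| GMW | $\beta(f)$ as in Theorem 2 | Eq. (23) |

## 5.0 Summary and conclusions

We determined when the generalized ST can be made exactly energy-preserving by nonnegative frequency weights, for even window laws whose duration does not increase with frequency. This is possible precisely when $K$ is continuous and satisfies Eq. (8). The weight is then unique and is obtained from the stopping rule in Eq. (10).

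Within this class, neither a bounded $K$ nor an abrupt switch between window durations admits an exact normalization. A continuous design on a finite band does admit one once the duration is held fixed above the band. A design whose window parameter decreases with frequency can also be normalized exactly by using GMW, under the assumptions of Theorem 2.

The results concern exact energy preservation for continuous-time signals. They do not bound the pointwise residual or the sampling variance of the EPSD estimate. For nonmonotone window durations, we have given only a sufficient condition for existence.

## References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

Battisti, U. and Riba, L. (2016). Window-dependent bases for efficient representations of the Stockwell transform. *Appl. Comput. Harmon. Anal.* 40, 292–320. arXiv:1406.0513.

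Christensen, S., Fischer, S. and Hallmann, O. (2023). Uniqueness of first passage time distributions via Fredholm integral equations. arXiv:2303.05450.

Dahlke, S., Fornasier, M., Rauhut, H., Steidl, G. and Teschke, G. (2008). Generalized coorbit theory, Banach frames, and the relation to α-modulation spaces. *Proc. London Math. Soc.* 96, 464–506.

Du, J., Wong, M.W. and Zhu, H. (2007). Continuous and discrete inversion formulas for the Stockwell transform. *Integral Transforms Spec. Funct.* 18, 537–543.

Erdős, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* 43, 419–436.

Escauriaza, L., Seregin, G. and Šverák, V. (2003). Backward uniqueness for parabolic equations. *Arch. Ration. Mech. Anal.* 169, 147–157.

Holighaus, N., Wiesmeyr, C. and Balazs, P. (2019). Continuous warped time-frequency representations: coorbit spaces and discretization. *Appl. Comput. Harmon. Anal.* 47, 975–1013.

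Hong, H.P. (2022). On the estimation of the evolutionary power spectral density. arXiv preprint, November 2022.

Jaimungal, S., Kreinin, A. and Valov, A. (2009). Integral equations and the first passage time of Brownian motions. arXiv:0902.2569.

Kutyniok, G., Okoudjou, K.A., Philipp, F. and Tuley, E.K. (2013). Scalable frames. *Linear Algebra Appl.* 438, 2225–2238.

Lehmann, E.L. and Stein, C. (1950). Completeness in the sequential case. *Ann. Math. Statist.* 21, 376–385.

Lerche, H.R. (1986). *Boundary Crossing of Brownian Motion*. Lecture Notes in Statistics 40, Springer.

Lilly, J.M. and Olhede, S.C. (2012). Generalized Morse wavelets as a superfamily of analytic wavelets. *IEEE Trans. Signal Process.* 60, 6036–6041.

Petrowsky, I. (1935). Zur ersten Randwertaufgabe der Wärmeleitungsgleichung. *Compositio Math.* 1, 383–419.

Priestley, M.B. (1965). Evolutionary spectra and non-stationary processes. *J. Roy. Statist. Soc. B* 27, 204–237.

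Sejdić, E., Djurović, I. and Jiang, J. (2008). A window width optimized S-transform. *EURASIP J. Adv. Signal Process.*, 672941.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Speckbacher, M., Bayer, D., Dahlke, S. and Balazs, P. (2017). The α-modulation transform: admissibility, coorbit theory and frames of compactly supported functions. *Monatsh. Math.* 184, 133–169.

Stockwell, R.G., Mansinha, L. and Lowe, R.P. (1996). Localization of the complex spectrum: the S transform. *IEEE Trans. Signal Process.* 44, 998–1001.
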